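# Linear and Bilinear Matrix Inequalities with Few Uncertain Parameters: A Jump in the Largest VC-Dimension Between Two Parameters and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bounds on the Vapnik-Chervonenkis dimension (VC-dimension) of uncertain linear and bilinear matrix inequalities ignore how the uncertainty enters. We ask how far they can be improved when it enters polynomially. Consider inequalities of size $n\ge2$ in $m\ge2$ design variables, whose data are polynomials of degree at most $k\ge1$ in $\ell$ uncertain parameters. For $\ell\ge3$, we prove that the largest VC-dimension is $\min\{m,\binom{\ell+k}{k}n^2\}\log n$, up to absolute constant factors. When $m\le n^2$, three additive parameters already attain the order $m\log n$ of the general bound. For $\ell=2$, the VC-dimension is $O(k^2n^2)$, with no logarithm, and this order is attained when $m\ge k^2n^2$. In particular, spectrahedra of size $n$ have VC-dimension $\Theta(n^2)$ in the plane and $\Theta(\ell n^2\log n)$ in every dimension $\ell\ge3$. Distribution-free sample complexity bounds follow.

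## 1 Introduction

Randomized design replaces an uncertain constraint by finitely many sampled copies. Statistical learning theory says how many copies make the observed violation frequencies reliable for all designs at once. This number is governed by the VC-dimension (Vapnik and Chervonenkis, 1971). The approach was developed for robust control by Vidyasagar (2001) and Vidyasagar and Blondel (2001), and its sample bounds were sharpened by Alamo, Tempo and Camacho (2009).

Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang (2014) applied it to uncertain linear matrix inequalities (LMIs) and bilinear matrix inequalities (BMIs). For size $n$ and $m$ design variables, they bounded the VC-dimension by $2m\lg(4en^2)$ in the strict case and by $2m\lg(4en2^n)$ in the nonstrict case, where $\lg=\log_2$. They stress that neither the number of uncertain parameters nor their functional form plays any role. Many models, however, have only a handful of parameters, entering affinely or polynomially, and one may hope for smaller bounds. For convex scenario programs, such structure can reduce the sample size (Zhang et al., 2015).

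With affine uncertainty, the parameter values that a given design tolerates form a *spectrahedron*, that is, the solution set of an LMI in those parameters. Diagonal matrices give polyhedra, whose VC-dimension is understood. Intersections of $n$ half-spaces in $\mathbb R^\ell$ have VC-dimension of order $n$ for $\ell=2,3$ (Blumer et al., 1989; Dobkin and Gunopulos, 1995). The order is $\ell n\lg n$ for $\ell\ge4$, as Csikós, Mustafa and Kupavskii (2019) proved in answer to a question of Blumer et al. For general spectrahedra, counting sign patterns gives the number of coefficients times a logarithm; see also O'Reilly and Chandrasekaran (2023). We are not aware of a published matching lower bound in any fixed dimension $\ell\ge2$.

The main contribution of this paper is the order of the largest VC-dimension for every $\ell\ge3$, every degree $k\ge1$ and all $m,n\ge2$. The only gain from polynomial structure is that $m$ may be replaced by the number of coefficients of a polynomial matrix, when that number is smaller. In particular, for $m\le n^2$ the strict bound of Chamanbaz et al. cannot be improved beyond a constant factor, even for three additive parameters.

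Two parameters behave differently once there are enough design variables. For example, the LMI
$$X+\operatorname{diag}(q_1I_n,\dots,q_\ell I_n)\succ0\tag{1}$$
in a free symmetric matrix $X$ has VC-dimension $\Theta(n^2)$ for $\ell=2$ and $\Theta(n^2\lg n)$ for $\ell=3$. For $\ell=2$ our bounds leave a gap in an intermediate range of $m$, described in Section 5.

## 2 Problem Formulation

Let $\mathbb S^n$ denote the real symmetric $n\times n$ matrices. The uncertainty $q$ ranges over $\mathbb Q=[-1,1]^\ell$.

**Problem 1 (Polynomially uncertain LMI).** Minimize a linear function of $\theta\in\mathbb R^m$ subject to
$$F(\theta,q)=F_0(q)+\sum_{i=1}^m\theta_iF_i(q)\succ0\qquad\text{for all }q\in\mathbb Q,$$
where the entries of $F_i(q)\in\mathbb S^n$ are polynomials of total degree at most $k$.

**Problem 2 (Polynomially uncertain BMI).** The same problem with $\theta=(x,y)\in\mathbb R^m$, where $F$ may also contain terms $x_iy_jH_{ij}(q)$, with $H_{ij}(q)\in\mathbb S^n$ of degree at most $k$.

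The *nonstrict* versions have $\succeq0$ in place of $\succ0$. Throughout, $m,n\ge2$ and $k,\ell\ge1$. We put
$$M=\binom{\ell+k}{k},\qquad \bar m=\min\{m,Mn^2\}.$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

**Definition 1 (Violation).** Let $S_\theta\subseteq\mathbb Q$ be the set of $q$ at which the design $\theta$ violates the inequality. Given a probability measure on $\mathbb Q$, let $V(\theta)$ be the probability of $S_\theta$. Let $\widehat V(\theta)$ be the fraction of $N$ independent samples that fall in $S_\theta$.

## 3 Vapnik-Chervonenkis Theory

This section fixes the quantities to be estimated and states the classical results that we use.

**Definition 2 (Largest VC-dimension).** A finite set $\mathbf q\subset\mathbb Q$ is *shattered* if each of its subsets equals $\mathbf q\cap S_\theta$ for some $\theta$. The VC-dimension is the largest size of a shattered set. We write $d(m,n,\ell,k)$ for its maximum over all instances with the given parameters.

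This defines four functions, for LMIs or BMIs, strict or nonstrict. Every statement about $d(m,n,\ell,k)$ below holds for each of the four.

**Definition 3 (Sample complexities).** A *two-sided failure* occurs if $\sup_\theta|V(\theta)-\widehat V(\theta)|>\varepsilon$. A *one-sided failure* occurs if some $\theta$ has $\widehat V(\theta)=0$ and $V(\theta)>\varepsilon$. Let $N_{\rm two}$ and $N_{\rm one}$ be the least sample sizes from which on the respective failure has probability at most $\delta$, for all instances with parameters $(m,n,\ell,k)$ and all probability measures on $\mathbb Q$.

The second event is the one-sided constrained failure of Chamanbaz et al. (2014) at level $\rho=0$.

**Lemma 1 (Sauer, 1972).** *A family of subsets of a $\nu$-element set with VC-dimension $d$ has at most $\sum_{i\le d}\binom\nu i$ members.*

**Lemma 2 (Goldberg and Jerrum, 1995, Theorem 2.2).** *Consider subsets of a Euclidean space indexed by $\theta\in\mathbb R^m$. Suppose membership is given by a fixed Boolean formula in $s$ polynomial inequalities, of degree at most $\gamma$ in $\theta$ and the point. Then the VC-dimension is at most $2m\lg(8e\gamma s)$.*

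**Lemma 3 (Sample bounds).** *Let $d=d(m,n,\ell,k)\ge2$, and let $\varepsilon,\delta$ be smaller than a suitable absolute constant. Then*
$$N_{\rm two}\asymp\frac{d+\ln(1/\delta)}{\varepsilon^2},\qquad \frac{cd}{\varepsilon}\le N_{\rm one}\le C\,\frac{d\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}.$$

The upper bounds are due to Talagrand (1994) and Blumer et al. (1989). For measures on a shattered set, the two-sided deviation is the total variation distance, so the first lower bound is the standard one for estimating a discrete distribution (see Canonne, 2020).

The second lower bound is the argument of Ehrenfeucht et al. (1989). Give mass $4\varepsilon/(d-1)$ to each of $d-1$ shattered points, and the remaining mass to the last one. If $N\le(d-1)/(16\varepsilon)$, then by Markov's inequality at least half of the $d-1$ points are unsampled with probability at least $1/2$. Some design violates exactly those points.

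## 4 Main Results

### 4.1 The VC-Dimension for Three or More Parameters

The first theorem concerns three repeated real scalars added to the diagonal.

**Theorem 1 (Three additive parameters).** *For all $m,n\ge2$, there are an affine map $A:\mathbb R^m\to\mathbb S^n$ and nonnegative integers $n_1+n_2+n_3=n$ such that the uncertain LMI*
$$A(\theta)+\operatorname{diag}(q_1I_{n_1},q_2I_{n_2},q_3I_{n_3})\succ0\tag{2}$$
*and its nonstrict version have VC-dimension at least $c\min\{m,n^2\}\lg n$.*

**Proof.** See Appendix A.

The difficulty is that a sample consists of only three numbers, so the constraints to be shattered cannot be chosen freely. We first build a small family of LMIs, of size $r\asymp n^{1/4}$, that stores order $\lg r$ bits per design variable. The pair $(q_1,q_2)$ then selects one of order $(n/r)^2$ independent copies of its variables, and $q_3$ selects which member of the family is tested. All copies share the block containing $q_3$, so the sizes needed for the two selections are added instead of multiplied.

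**Theorem 2 (Three or more parameters).** *For all $m,n\ge2$, $k\ge1$ and $\ell\ge3$,*
$$c\,\bar m\lg n\le d(m,n,\ell,k)\le2\bar m\lg(24en^2).\tag{3}$$
*The upper bound also holds for $\ell=1,2$.*

**Proof.** See Appendix B.

**Remark 1 (Nonstrict inequalities).** The upper bound in (3) has no term $2^n$ in the nonstrict case. This needs only the standard test of semidefiniteness by the $n$ coefficients of the characteristic polynomial. The substance of Theorem 2 is the lower bound.

### 4.2 Sample Complexity Bounds

**Corollary 1.** *Let $\ell\ge3$, and let $\varepsilon,\delta$ be smaller than a suitable absolute constant. Then*
$$N_{\rm two}\asymp\frac{\bar m\lg n+\ln(1/\delta)}{\varepsilon^2},\qquad N_{\rm one}\ge\frac{c\,\bar m\lg n}{\varepsilon}.$$
*If $m\le n^2$, the lower bounds already hold for LMIs of the form (2) with $n$ sufficiently large.*

**Proof.** The inequality $(\theta_1+\theta_2q_1)I\succ0$ and its nonstrict version shatter two points, so $d\ge2$. Combine Lemma 3 with Theorem 2. The lower bounds of Lemma 3 use only a shattered set, so they also apply to the instance of Theorem 1. ∎

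**Remark 2 (Scope of the lower bounds).** Corollary 1 concerns guarantees that hold for all designs and all measures, as in Chamanbaz et al. (2014). A particular measure or a particular design may need fewer samples. For instance, the unique minimizer of a feasible convex scenario program needs only $O((m+\ln(1/\delta))/\varepsilon)$ samples (Campi and Garatti, 2008). Our constants are not optimized.

## 5 One and Two Uncertain Parameters

If (3) held for $\ell=2$, the largest VC-dimension over all $m$ would have order $k^2n^2\lg n$. The next theorem shows that the logarithm is absent for every degree.

**Theorem 3 (At most two parameters).** *Let $m,n\ge2$ and $k\ge1$.*

1. *We have $d(m,n,2,k)\le Ck^2n^2$.*
2. *If $m\le k^2n^2$, then $d(m,n,2,k)\ge c\,m\lg\big(2+\min\{n,\,k^2n^2/m\}\big)$.*
3. *We have $d(m,n,1,1)=2$ and $d(m,n,1,k)\le kn+1$. If $m\ge(k+1)n$, then $d(m,n,1,k)\ge n\lfloor k/2\rfloor$.*

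**Proof.** See Appendix C.

**Remark 3 (The remaining gap).** For $\ell=2$, the order is $k^2n^2$ when $m\ge k^2n^2$. It is $m\lg n$ when $m\le k^2n^{2-\gamma}$ for a fixed $\gamma>0$, with constants depending on $\gamma$. Between these ranges, our bounds differ by a factor of order up to $\lg n/\lg\lg n$, and we have not determined the true order.

## 6 Examples

A spectrahedron of size $n$ in $\mathbb R^\ell$ is a set $\{q:A_0+\sum_iq_iA_i\succeq0\}$ with $A_i\in\mathbb S^n$.

**Corollary 2 (Spectrahedra).** *For $n\ge2$, the family of spectrahedra of size $n$ in $\mathbb R^\ell$ has VC-dimension $2$ for $\ell=1$, $\Theta(n^2)$ for $\ell=2$, and $\Theta(\ell n^2\lg n)$ for $\ell\ge3$.*

**Proof.** This family is a nonstrict uncertain LMI with $k=1$, whose design variables are the entries of the $A_i$. It contains the feasible sets of every other such LMI of size $n$. Taking complements and rescaling $q$ do not change the VC-dimension, which therefore equals $\max_md(m,n,\ell,1)$. Apply Theorems 2 and 3. ∎

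Thus the logarithm appears in dimension three for spectrahedra, one dimension earlier than for polyhedra.

**Corollary 3 (A free matrix variable).** *For $n\ge2$, the LMI (1) in $X\in\mathbb S^{\ell n}$ has VC-dimension $\Theta(n^2)$ for $\ell=2$ and $\Theta(n^2\lg n)$ for $\ell=3$.*

**Proof.** The upper bounds follow from Theorems 2 and 3. For the lower bounds, take the additive instances of Theorem 1 and Appendix C.2 with $n^2$ design variables. Enlarge the $i$-th block to size $n$ by appending $(2+q_i)I$. The result is a subfamily of (1). ∎

**Remark 4 (Related techniques).** Several ingredients of the proofs have precedents. Lemma 4(a) is the classical construction of independent convex polygons (see Grünbaum, 1975). The quadratic exponents in Lemma 4(b) adapt a device of Strassen (1987). Sharing one decoding block among many stored values is in the spirit of the lower bound of Maass (1994) for neural networks. The leading-monomial argument in Lemma 6 is related to Draisma (2008). Appendix C.1 uses polynomial partitions much as Kaplan, Matoušek and Sharir (2012) do for spanning trees with low crossing number.

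## 7 Conclusions

For polynomial uncertainty in at least three parameters, the largest VC-dimension of uncertain LMIs and BMIs has order $\bar m\lg n$. When $m\le n^2$, it is attained by three additive parameters. With two parameters it never exceeds a constant times $k^2n^2$. The intermediate range in Remark 3 and the leading constants remain open.

## Appendix A. Proof of Theorem 1

Call a finite set $\mathbf q\subset\mathbb R^\ell$ *strongly shattered* if for every $T\subseteq\mathbf q$ there is a $\theta$ such that $\lambda_{\min}(F(\theta,q))$ is negative on $T$ and positive on $\mathbf q\setminus T$. All our lower bounds construct strongly shattered sets for LMIs, so they hold in all four versions.

We may place the points anywhere in $\mathbb R^\ell$. Indeed, replacing $F(\theta,q)$ by $F(\theta,Rq)/R$ for large $R$ moves them into $\mathbb Q$ and preserves the form (2). Afterwards we may add unused design variables, and increase the size by appending a block $(2+q_1)I$.

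### A.1 Two small families

A *comparison system of type $(\mu,r,\nu)$* consists of a linear map $X:\mathbb R^\mu\to\mathbb S^r$ and matrices $B_1,\dots,B_\nu\in\mathbb S^r$ with the following property. For every $T\subseteq\{1,\dots,\nu\}$ there is a *witness* $\xi\in\mathbb R^\mu$ such that $\lambda_{\min}(X(\xi)-B_a)$ is negative for $a\in T$ and positive for $a\notin T$.

**Lemma 4.** *Let $p\ge2$ be a power of two. There are comparison systems of types*

(a) $(2,\ p,\ \lg p)$,

(b) $(2p^2,\ 5p,\ \lceil p^2\lg p/10\rceil)$.

**Proof.** For $0\le i<p$, let $u_i$ be the row vector $(\cos(2\pi i/p),\sin(2\pi i/p))$. Let $\operatorname{bit}_a(i)$, for $1\le a\le\lg p$, be the binary digits of $i$.

(a) Choose $\cos(2\pi/p)<\beta<1$. Put $X(\xi)=-\operatorname{diag}(\langle u_i,\xi\rangle)_i$. Let $-B_a$ be diagonal, with $i$-th entry $\beta$ if $\operatorname{bit}_a(i)=1$ and $2$ otherwise. All diagonal entries of $X(u_j)-B_a$ other than the $j$-th are positive. The $j$-th is negative if $\operatorname{bit}_a(j)=1$ and positive otherwise. As $j$ varies, every pattern occurs.

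(b) The variables are row vectors $\xi_{z,i}\in\mathbb R^2$, for $0\le z,i<p$. Let $\eta>0$ be small. Define a $p\times4p$ matrix $Y(\xi)$ with $1\times2$ blocks, indexed by $0\le i<p$ and $0\le j<2p$:
$$Y_{ij}=\begin{cases}\eta^{(j-i)^2}\xi_{j-i,\,i}&\text{if }0\le j-i<p,\\0&\text{otherwise.}\end{cases}$$
For $0\le z<p$, put
$$D_z=\operatorname{diag}(\eta^{2iz})_i,\qquad D_z'=\operatorname{diag}(\eta^{z^2-2jz}I_2)_j.$$
In block $(i,j)$ of $D_zYD'_z$, the exponent of $\eta$ is $(j-i-z)^2$. Thus only the diagonal $j-i=z$ survives as $\eta\to0$.

For a triple $(z,b,a)$ with $0\le z,b<p$ and $1\le a\le\lg p$, let $U_{z,b,a}$ have blocks $\operatorname{bit}_a(i)u_b$ in positions $(i,i+z)$ and zeros elsewhere. Choose $\max\{1,2\cos(\pi/p)\}<\beta<2$. With $\Sigma_z=\operatorname{diag}(D_z,D'_z)$, define
$$X(\xi)=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad B_{z,b,a}=-\Sigma_z^{-1}\begin{bmatrix}\beta I&U_{z,b,a}\\U_{z,b,a}^T&\beta I\end{bmatrix}\Sigma_z^{-1}.$$
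By congruence with $\Sigma_z$, the smallest eigenvalue of $X(\xi)-B_{z,b,a}$ has the sign of
$$\beta-\|D_zYD'_z+U_{z,b,a}\|,\tag{4}$$
where $\|\cdot\|$ is the spectral norm.

Take any permutations $\sigma_0,\dots,\sigma_{p-1}$ of $\{0,\dots,p-1\}$, and set $\xi_{z,i}=u_{\sigma_z(i)}$. As $\eta\to0$, the matrix in (4) tends to one whose rows have disjoint supports. Its norm therefore tends to
$$\max_i\|u_{\sigma_z(i)}+\operatorname{bit}_a(i)u_b\|.$$
This equals $2$ if $\operatorname{bit}_a(\sigma_z^{-1}(b))=1$. Otherwise it is at most $\max\{1,2\cos(\pi/p)\}<\beta$.

There are finitely many triples and permutations. Hence one sufficiently small $\eta$ makes (4) negative whenever $\operatorname{bit}_a(\sigma_z^{-1}(b))=1$, and positive in all other cases. These signs determine the permutations. On the $\nu_0=p^2\lg p$ triples we thus obtain
$$(p!)^p\ge p^{p^2/2}=2^{\nu_0/2}$$
distinct sign patterns. The entropy bound gives $\sum_{i\le\nu_0/10}\binom{\nu_0}{i}\le2^{0.47\nu_0}$. By Lemma 1, all patterns occur on some set of $\lceil\nu_0/10\rceil$ triples. We keep the corresponding matrices $B_{z,b,a}$. ∎

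### A.2 Many copies with few parameters

**Lemma 5.** *Given a comparison system of type $(\mu,r,\nu)$ and integers $h,K\ge1$, the following hold.*

(a) *If $K\le h^2$, some LMI of the form (2), of size $r(1+2h+\nu)$ and with $K\mu$ design variables, strongly shatters $K\nu$ points.*

(b) *If $K\nu\le h^2$, the same is achieved with size $r(1+2h)$ and only the two parameters $q_1,q_2$.*

**Proof.** *Step 1: interpolation along a curve.* Put $f_i(s)=1/(s+i)$ and $\phi=f_1+\dots+f_h$. We claim that the $h^2$ functions
$$\psi_{ij}(s)=f_i(s)f_j(\phi(s)),\qquad1\le i,j\le h,$$
are linearly independent on $(0,\infty)$.

A linear relation among them is an identity of rational functions
$$\sum_{j=1}^h\frac{R_j(s)}{\phi(s)+j}=0,\qquad R_j\in\operatorname{span}(f_1,\dots,f_h).$$
Fix $j$. The equation $\phi(s)=-j$ has $h$ distinct real solutions: one between each pair of consecutive poles of $\phi$, and one in $(-\infty,-h)$. Multiplying the identity by $\phi+j$ shows that $R_j$ vanishes at all of them. Its numerator has degree at most $h-1$, so $R_j=0$. Since the $f_i$ are independent, the claim follows.

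Consequently there are $s_1,\dots,s_{h^2}>0$ for which the square matrix $(\psi_{ij}(s_b))$ is invertible. Let $X_1(\theta),\dots,X_{h^2}(\theta)\in\mathbb S^r$ be affine functions of the design, to be specified below. There are affine functions $E_{ij}(\theta)\in\mathbb S^r$ with
$$2\sum_{i,j}\psi_{ij}(s_b)E_{ij}=X_b,\qquad b=1,\dots,h^2.\tag{5}$$
Let $E=(E_{ij})$ be the resulting $hr\times hr$ block matrix.

*Step 2: interpolation of the $B_a$.* The Cauchy matrix $(f_i(a))_{1\le a,i\le\nu}$ is invertible. Hence there are $Z_i\in\mathbb S^r$ with $\sum_{i\le\nu}f_i(a)Z_i=B_a$ for all $a$. Choose $\lambda$ so that every $Z_i+\lambda I$ is positive definite, and let $W$ be the block column of their square roots.

Write $\Delta_j(s)=\operatorname{diag}(s+1,\dots,s+j)\otimes I_r$. Then
$$W^T\Delta_\nu(a)^{-1}W=B_a+\gamma_aI,\qquad\gamma_a=\lambda\sum_{i\le\nu}f_i(a).\tag{6}$$

*Step 3: the LMI.* Let $J$ be the block column of $h$ copies of $I_r$. For small $\kappa>0$, define
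$$F(\theta,q)=\begin{bmatrix}q_2I_r&J^T&\kappa J^T&\kappa^{3/2}W^T\\J&\Delta_h(q_1)&\kappa^2E(\theta)&0\\\kappa J&\kappa^2E(\theta)^T&\Delta_h(q_2)&0\\\kappa^{3/2}W&0&0&\Delta_\nu(q_3)\end{bmatrix}.\tag{7}$$
After exchanging the first two block rows and columns, this has the form (2). We evaluate it at the points
$$q^{(b,a)}=(s_b,t,a),\qquad t=\phi(s_b)+\kappa^2\phi(\phi(s_b))+\kappa^3\gamma_a.$$

Restrict $\theta$ to a finite set independent of $\kappa$, so that the error terms below are uniform. For small $\kappa$, the submatrix formed by the last three block rows and columns is positive definite. Thus $\lambda_{\min}(F)$ has the same sign as the smallest eigenvalue of the Schur complement $\Omega\in\mathbb S^r$ of that submatrix.

Let $\Lambda=\operatorname{diag}(\Delta_h(s_b),\Delta_h(t))$. The inverse of the middle $2\times2$ block submatrix of (7) is
$$\Lambda^{-1}-\kappa^2\Lambda^{-1}\begin{bmatrix}0&E\\E^T&0\end{bmatrix}\Lambda^{-1}+O(\kappa^4).$$
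Together with (6), this gives
$$\begin{aligned}\Omega={}&\big(t-\phi(s_b)-\kappa^2\phi(t)\big)I+2\kappa^3\sum_{i,j}f_i(s_b)f_j(t)E_{ij}\\&-\kappa^3(B_a+\gamma_aI)+O(\kappa^4).\end{aligned}$$
Since $t=\phi(s_b)+O(\kappa^2)$, the first term is $\kappa^3\gamma_aI+O(\kappa^4)$. By (5), the second is $\kappa^3X_b+O(\kappa^5)$. Therefore
$$\Omega=\kappa^3(X_b-B_a)+O(\kappa^4).\tag{8}$$

*Step 4: shattering.* Let $\theta=(\xi_1,\dots,\xi_K)$ with $\xi_b\in\mathbb R^\mu$. Fix one witness for each subset of $\{1,\dots,\nu\}$, and let every $\xi_b$ range over this finite list.

For (a), put $X_b=X(\xi_b)$ for $b\le K$, and $X_b=0$ otherwise. By (8), the points $q^{(b,a)}$ with $b\le K$ are strongly shattered once $\kappa$ is small enough.

For (b), delete the last block row and column of (7), and omit the term $\kappa^3\gamma_a$ from $t$. The same computation gives $\Omega=\kappa^3X_b+O(\kappa^4)$ at $(s_b,t)$. Take $K\nu$ of the matrices $X_b$ to be $X(\xi_j)-B_a$, for $j\le K$ and $a\le\nu$, and set the others to zero. ∎

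### A.3 Choice of the parameters

For bounded $n$, it suffices to shatter one point, using $(\theta_1+q_1)I$, and to decrease $c$. For large $n$, let $p$ be the largest power of two not exceeding $n^{1/4}$, and put $h=\lfloor n/(20p)\rfloor$. Then
$$\lg p\ge\tfrac18\lg n,\qquad h\ge p,\qquad ph\ge n/40.$$
Both systems of Lemma 4 have $r\le5p$ and $\nu\le p^2\lg p$. The size in Lemma 5(a) is therefore at most $n/2+10p^3\lg p\le n$.

If $m<2p^2$, use system (a) with $K=\lfloor m/2\rfloor\le h^2$. This strongly shatters at least $(m/3)\lg p$ points.

If $m\ge2p^2$, use system (b) with $K=\min\{\lfloor m/(2p^2)\rfloor,h^2\}$. The number of strongly shattered points is at least
$$\frac{Kp^2\lg p}{10}\ge\frac{\lg p}{10}\min\Big\{\frac m4,\frac{n^2}{1600}\Big\}.$$
Both cases use at most $m$ design variables. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper bound

Write $\det(tI+F)=t^n+\sum_{j=1}^ne_j(F)t^{n-j}$. For symmetric $F$, we have $F\succeq0$ exactly when all $e_j(F)\ge0$, and $F\succ0$ exactly when all $e_j(F)>0$.

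Represent $q$ by the entries of the matrices $F_i(q)$ and $H_{ij}(q)$. Each $e_j$ has degree at most $3n$ in these entries and $\theta$. Lemma 2 gives the bound $2m\lg(24en^2)$.

Alternatively, regard all coefficients of the polynomial matrix $F(\theta,\cdot)$ as free parameters, and represent $q$ by its $M$ monomials. This only enlarges the family. There are at most $Mn^2$ parameters and the degrees are at most $2n$, so Lemma 2 also gives the bound $2Mn^2\lg(24en^2)$.

### B.2 Lower bound

We place independent copies of an affine instance in small neighbourhoods of different points.

**Lemma 6.** *Let $j\in\{2,3\}$ and $\ell\ge j$. There is an integer*
$$K_j\ge\frac1{j+1}\left(M-\binom{k+j-1}{j-1}\right)$$
*with the following property. Suppose an LMI of size $n$ with $\mu$ design variables, affine in $j$ uncertain parameters, strongly shatters $\nu$ points. Then, for $1\le K\le K_j$, some LMI with parameters $(K\mu,n,\ell,k)$ strongly shatters $K\nu$ points.*

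**Proof.** Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $\mathbb R^\ell$. A list of affine maps $\iota_b:\mathbb R^j\to\mathbb R^\ell$ defines a linear map $\mathcal T$ on $\mathcal P$. It sends $P$ to the first-order Taylor polynomials at $0$ of all the functions $P\circ\iota_b$. Take a longest list for which $\mathcal T$ is onto, and let $K_j$ be its length. Then $\dim\ker\mathcal T=M-(j+1)K_j$.

Suppose this dimension exceeds $\binom{k+j-1}{j-1}$. Order the exponent vectors $\alpha$ by $\langle w,\alpha\rangle$, where $w\in\mathbb R^\ell$ is chosen to avoid ties. By Gaussian elimination, $\ker\mathcal T$ has a basis with distinct leading exponents and leading coefficients $1$.

An affine subspace of dimension at most $j-1$ projects injectively onto some $j-1$ coordinates. It therefore contains at most $\binom{k+j-1}{j-1}$ exponent vectors. Hence there are $P_0,\dots,P_j$ in our basis whose leading exponents $\alpha_0,\dots,\alpha_j$ are affinely independent. At $q=(t^{w_1},\dots,t^{w_\ell})$, as $t\to\infty$,
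$$t^{-\langle w,\alpha_i\rangle}\,(P_i,\ q_1\partial_1P_i,\ \dots,\ q_\ell\partial_\ell P_i)\longrightarrow(1,\alpha_i).$$

The limiting matrix has a nonsingular submatrix of order $j+1$ that contains its first column. So, for large $t$, the value and some $j$ partial derivatives at $q$ are independent functionals on $\ker\mathcal T$. The affine map through $q$ in those $j$ coordinate directions can then be added to the list. This contradiction proves the bound on $K_j$.

Now write the given LMI as $\widetilde F(\xi,u)=\widetilde F(\xi,0)+L(\xi,u)$, with $L$ linear in $u$. Let $\theta=(\xi_1,\dots,\xi_K)$ and $\tau>0$. Prescribe the Taylor polynomial $\tau\widetilde F(\xi_b,0)+L(\xi_b,\cdot)$ along $\iota_b$ for $b\le K$, and zero along the other maps. Applying a fixed linear right inverse of $\mathcal T$ to each entry gives a symmetric matrix $F(\theta,q)$, affine in $\theta$ and of degree at most $k$ in $q$.

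For fixed $\theta$, its coefficients remain bounded as $\tau\to0$. Hence
$$F(\theta,\iota_b(\tau u))=\tau\widetilde F(\xi_b,u)+O(\tau^2).$$
Only finitely many designs and points $u$ are needed. A sufficiently small $\tau$ therefore reproduces all the signs, independently in each of the $K$ copies. ∎

For $\ell\ge3$, we have $M\ge\binom{k+3}3\ge\frac43\binom{k+2}2$, so $K_3\ge M/16$. Apply Lemma 6 to the instance of Theorem 1 with $\mu=\min\{m,n^2\}$ variables, taking $K=\min\{K_3,\lfloor m/\mu\rfloor\}$.

If $m\le n^2$, then $K\mu=m$. Otherwise $m\ge K\mu\ge\min\{Mn^2/16,m/2\}$. In both cases at least $c\,\bar m\lg n$ points are strongly shattered. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bound for two parameters

For a bivariate polynomial $f$, let $Z(f)$ be its real zero set. Call the connected components of $\mathbb R^2\setminus Z(f)$ its *cells*. Besides Bézout's theorem, we use three facts, each for an integer $L\ge1$.

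- There is an absolute constant $C_0$ such that, for any $\nu$ points in the plane, some nonzero $f$ of degree at most $L$ has at most $C_0\nu/L^2$ of the points in each cell (Guth and Katz, 2015; Kaplan et al., 2012, Theorem 2.6).
- A nonzero $f$ of degree at most $L$ has at most $24L^2$ cells (Warren, 1968; Kaplan et al., 2012, Lemma 6.2).
- Its zero set has at most $2L^2$ connected components (Milnor, 1964).

Let $\mathbf q$ be a shattered set of $\nu\ge100$ points. For each $T\subseteq\mathbf q$, take a design $\theta_T$ that violates exactly $T$. Put $P_T(q)=F(\theta_T,q)-\eta I$ in the strict case and $P_T(q)=F(\theta_T,q)+\eta I$ in the nonstrict case. For small $\eta>0$,
$$\lambda_{\min}(P_T)<0\ \text{ on }T,\qquad\lambda_{\min}(P_T)>0\ \text{ on }\mathbf q\setminus T.\tag{9}$$

Set $L=\lfloor\sqrt\nu/10\rfloor$, so that $L\ge\sqrt\nu/20$. The finitely many conditions (9) survive a small perturbation of the points. We may therefore assume that no nonzero polynomial of degree at most $L$ vanishes at $\binom{L+2}2$ of them. This only requires avoiding the zeros of finitely many interpolation determinants, none of which vanishes identically.

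Choose $f$ by the first fact. At most $L(L+3)/2\le2L^2$ points lie on $Z(f)$, and at most $24L^2$ are alone in their cells. Call a cell *crowded* if it contains at least two points. Since $26L^2<\nu/2$, at least half the points lie in crowded cells. Each cell contains at most $400C_0$ points, so there are at least $\nu/(800C_0)$ crowded cells.

Let $T$ consist of exactly one point from each crowded cell. Put $\Pi=\det P_T$, a polynomial of degree at most $kn$. Within each crowded cell, join a point of $\mathbf q\setminus T$ to the point of $T$ by a path. By (9), $\Pi$ is positive at the start of this path and vanishes somewhere on it. Hence, for every sufficiently small $\tau>0$, the level set $\Gamma=\{\Pi=\tau\}$ meets every crowded cell.

Choose such a $\tau$ that is a regular value of $\Pi$ and for which $\Pi-\tau$ has no common factor with $f$. The second requirement excludes at most one value for each irreducible factor of $f$. Then $\Gamma$ is a one-dimensional manifold with at most $2k^2n^2$ components, and it meets $Z(f)$ in at most $knL$ points.

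Deleting a point from a one-dimensional manifold adds at most one component. Each component of $\Gamma\setminus Z(f)$ lies in a single cell. It follows that
$$\frac{\nu}{800C_0}\le2k^2n^2+\frac{kn\sqrt\nu}{10},$$
and so $\nu\le Ck^2n^2$.

### C.2 Lower bound for two parameters

Let $2\le\mu\le n^2$ and $R=n^2/\mu$. We first find an additive two-parameter LMI of size $n$, with at most $\mu$ design variables, that strongly shatters at least $c\mu\lg(2+R)$ points.

Suppose $R\ge R_0$, a large absolute constant. Let $p$ be the largest power of two not exceeding $R^{1/4}$. Apply Lemma 5(b) to the system of Lemma 4(a), with $K=\lfloor\mu/2\rfloor$ and $h=\lceil\sqrt{K\lg p}\,\rceil$. This strongly shatters $K\lg p\ge c\mu\lg(2+R)$ points. The size is
$$p(1+2h)\le5p\sqrt{K\lg p}\le5nR^{-1/4}\sqrt{\lg R}\le n.$$

If $R<R_0$, apply the preceding case with only $\lfloor n^2/R_0\rfloor$ variables, which gives at least $cn^2$ points. If that number of variables is less than two, then $n$ is bounded and one point suffices.

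Now let $2\le m\le k^2n^2$. For $\ell=2$, Lemma 6 gives $K_2\ge k^2/6$. Apply it with
$$\mu=\max\{2,\lfloor m/k^2\rfloor\},\qquad K=\min\{K_2,\lfloor m/\mu\rfloor\}.$$
Then $m/12\le K\mu\le m$ and $n^2/\mu\ge\min\{n,k^2n^2/m\}$. This proves part 2.

### C.3 One parameter

Order $\nu\ge2$ shattered points on the line, and let $T$ contain every second point. Construct $P_T$ as in (9). Its determinant is a nonzero polynomial with a zero strictly between each pair of consecutive points. Hence $\nu\le kn+1$.

For $k=1$, the feasible parameter set is an interval, so $\nu\le2$. The matrix $(\theta_1+\theta_2q)I$ attains this value.

Finally, $(k+1)n$ design variables describe all diagonal polynomial matrices of degree at most $k$. Split $n\lfloor k/2\rfloor$ points into $n$ groups $\mathbf q_i$ of equal size. Given a subset $T$, take the $i$-th diagonal entry to be
$$\prod_{t\in T\cap\mathbf q_i}(q-t)^2-\eta.$$
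For small $\eta>0$, the smallest eigenvalue is negative on $T$ and positive at the other points. ∎
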